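# Optimal Shadows for Gluing Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

A Markov equivalence class (MEC) of DAGs projects to an MEC on every induced subgraph of its skeleton. Sharma (AAAI 2024) showed that whether two MECs meeting in a separator are projections of a common MEC can be read from their *shadows*. For a boundary of $k$ vertices and maximum degree $\delta$, that work bounds the number of shadows by $2^{O(k^4\delta^4)}$.

We ask how much an MEC must reveal at its boundary for this purpose. We identify the coarsest summary that suffices, which we call the *order shadow*. It decides gluing in polynomial time, for any number of MECs with arbitrary overlaps.

Our main result is that there are $2^{(1/27+o(1))k^3}$ order shadows on $k$ vertices, with no restriction on the size or degree of the MEC. At maximum degree $\delta\ge4$ there are $2^{\Theta(k^2\min(k,\delta))}$. We also show that every order shadow belongs to an MEC with $O(k^2)$ vertices, and that this bound is tight.

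## 1 Introduction

Two DAGs are Markov equivalent exactly when they have the same skeleton and the same v-structures (Verma and Pearl, 1990). Restricting the DAGs of an MEC $M$ to a vertex set $S$ therefore gives DAGs of a single MEC. Sharma (2024) calls it the *projection* of $M$ on $S$. We say that MECs of induced subgraphs of a graph $H$ *glue* if they are all projections of one MEC with skeleton $H$.

Gluing can fail for reasons that no pair of boundary vertices shows. Take the undirected path $a-p-x-q-b$ with boundary $\{a,x,b\}$. Any two boundary vertices can occur in either causal order, but $x$ cannot come last. So this class does not glue with one in which $a$ and $b$ are both forced to be ancestors of $x$.

Sharma's shadow captures such constraints. It stores the MEC on the boundary and its neighbors, together with tables of triangle-free paths, so its size grows with the degree. We determine how much of this information gluing needs.

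**Our Contributions.** The *order shadow* of $M$ on $X$ lists the triples $(x;a,b)$ from $X$ such that $x$ is an ancestor of $a$ or of $b$ in every DAG of $M$. Let $k=|X|$.

1. Order shadows decide gluing in polynomial time. Two MECs with the same skeleton on $X$ glue with the same partners if and only if their order shadows agree (Theorems 3.1, 3.2 and 6.1).
2. An order shadow takes $(1+o(1))(k/3)^3$ bits, and the constant is optimal. At maximum degree $\delta\ge4$, the optimum is $\Theta(k^2\min(k,\delta))$ bits (Theorem 4.1).
3. Any MEC can be replaced by one with $O(k^2)$ vertices that has the same induced graph and order shadow on $X$. Sometimes $\lfloor k/3\rfloor^2$ vertices are necessary (Theorem 5.1).

The order shadow is equivalent to the set of causal orders that $M$ allows on $X$. The second result therefore counts the possible answers to the question of how $k$ chosen variables can be ordered. In particular, no graph on $X$ with a bounded number of edge types can always express the answer.

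Sharma's shadow also determines the *number* of gluings, which the order shadow does not. We make no claim about the running time of counting MECs.

**Related Work.** The closest results are Sharma's bound above and the bound $2^{O(k^2\delta^2)}$ for chordal skeletons cut along cliques (Sharma, 2023). A closer count of edges lowers the first exponent to $O(k^2\delta^4)$, which still depends on the degree. We know of no earlier lower bound.

Our starting point is the *critical set* of Fang and He (2020). Fang et al. (2022) use it to characterize when one vertex is an ancestor of another throughout an MEC. Lemma 2.9 is their criterion with several targets. Within a chordal component, it reflects known properties of induced-path convexity (Farber and Jamison, 1986; Duchet, 1988). Our gluing test removes sinks in the manner of Dor and Tarsi (1992).

For a single DAG, the order shadow amounts to a partial order, and there are $2^{(1/4+o(1))k^2}$ of those (Kleitman and Rothschild, 1975). Theorem 4.1 is the corresponding statement for MECs. Theorem 5.1 is in the spirit of the mimicking networks of Hagerup et al. (1998).

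**Technical Overview.** Most of the work is in the upper bound $k^3/27$. We encode an order shadow by $o(k^3)$ bits together with a *reduced* set of its triples. Hypergraph counting then leaves an extremal problem, namely bounding the size of a reduced set. We solve it with the Lagrangian method (Frankl and Rödl, 1984). A reduced set that is too large contains a blow-up of a pattern on at least four vertices in which every pair lies in a triple. The structure of MECs excludes every such pattern.

**Paper Structure.** Section 2 gives definitions and basic lemmas. Section 3 treats gluing, and Section 4 counts order shadows. Section 5 constructs the small MEC, Section 6 discusses running time, and Section 7 lists open problems.

## 2 Preliminary

### 2.1 Known definitions and related results

We identify an MEC with its essential graph, in which an edge is directed if all DAGs of the class agree on it. A *component* of an MEC is an undirected connected component, and $C(v)$ is the one containing $v$. An *AMO* of an undirected graph is an acyclic orientation without v-structures. Every vertex is its own ancestor, and the empty set is a clique. We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods.

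**Theorem 2.1** (Andersson et al., 1997). *An MEC is a chain graph with chordal components and no induced $a\to b-c$. Its DAGs are obtained by choosing an AMO of each component independently.*

It follows that if $u\to v$, then $u$ points to all of $C(v)$. Write $C\preceq C'$ if $C'$ can be reached from $C$ along undirected and forward edges. This is a partial order on components.

**Proposition 2.2** (see Golumbic, 1980). *Let $G$ be a chordal graph with $n$ vertices.*

1. *Every ordering of a clique is the beginning of a topological order of some AMO.*
2. *If $W$ is a connected component of $G-N[x]$, then $N(W)$ is a clique.*
3. *The maximal cliques are the nodes of a tree $T$ in which those containing a vertex $v$ form a subtree $T_v$. Conversely, every intersection graph of subtrees of a tree is chordal. Pairwise intersecting subtrees have a common node (the Helly property).*
4. *$G$ has at most $n$ maximal cliques. If its cliques have at most $\omega$ vertices, it has at most $\omega n$ edges.*

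We will build examples with the following observation.

**Observation 2.3.** *Suppose a DAG has disjoint connected chordal induced subgraphs, called blocks, such that:*

- *each block is oriented as an AMO, and its vertices have the same parents outside it;*
- *contracting the blocks creates no directed cycle;*
- *every edge outside the blocks lies in a v-structure.*

*Then the components of its MEC are the blocks and the remaining single vertices.*

*Proof.* Edges outside the blocks are directed in the MEC. Changing the AMO of a block preserves acyclicity and all v-structures. By Proposition 2.2(1), each edge of a block takes both directions. ∎

We also use two theorems on hypergraphs.

**Theorem 2.4** (Erdős, 1964). *Fix $m,t$ and $c>0$. For large $k$, every set of at least $ck^m$ tuples in $[k]^m$ contains a product $V_1\times\dots\times V_m$ with all $|V_i|=t$.*

**Theorem 2.5** (Nagle, Rödl and Schacht, 2006). *Consider a class of 3-uniform hypergraphs closed under isomorphism and under taking subgraphs. If its members on $k$ vertices have at most $e(k)$ edges, then it has at most $2^{e(k)+o(k^3)}$ members on $[k]$.*

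### 2.2 New terminologies and related results

#### 2.2.1 Order shadow of an MEC

**Definition 2.6 (Order shadow).** An *order* of an MEC $M$ is a topological order of one of its DAGs. A *triple* $(x;a,b)$ has a *root* $x$ and unordered *leaves* $a,b\ne x$, where $a=b$ is allowed. A linear order *satisfies* it if $x$ precedes $a$ or $b$.

The *order shadow* $\sigma(M,X)$ is the set of triples from $X$ satisfied by every order of $M$. Vertices of $X$ are called *terminals*. We abbreviate $\sigma(M,V_M)$ to $\sigma$.

The ancestors of a set can be listed first in a topological order, so this agrees with the description in the introduction.

**Lemma 2.7.** *Let $\pi,\rho$ be orders of $M$. Rearranging an initial segment of $\pi$ according to $\rho$ gives an order of $M$.*

*Proof.* A linear order is an order of $M$ exactly when the following holds for each induced path $u,v,w$ of the skeleton: $v$ is last of the three if and only if the path is a v-structure of $M$. If all three vertices lie in the segment, the last one is the same as in $\rho$. Otherwise it is the same as in $\pi$. ∎

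#### 2.2.2 Gates and critical sets

**Definition 2.8 (Gate, critical set).** Let $C$ be a component and $G=M[C]$. The set $R_C(a)$ of *gates* of a vertex $a$ is $\{a\}$ if $a\in C$. Otherwise it consists of all $r\in C$ with an edge $r\to w$ such that $C(w)\preceq C(a)$.

For distinct nonadjacent $x,r\in C$, let $W_x(r)$ be the connected component of $G-N[x]$ containing $r$. With neighborhoods taken in $G$, put

$$
K_x(r)=\begin{cases}C&\text{if } r=x,\\ \{r\}&\text{if } r\in N(x),\\ N(W_x(r))&\text{otherwise.}\end{cases}
$$

For any vertex $a$, the *critical set* $K_x(a)$ is the union of $K_x(r)$ over $r\in R_C(a)$. For a set $S$, let $K_x(S)=\bigcup_{a\in S}K_x(a)$. Write $a\le_x b$ if $K_x(a)\subseteq K_x(b)$.

For $r\in C\setminus\{x\}$, the set $K_x(r)$ is a clique. It consists of the second vertices of the induced $x$–$r$ paths in $G$.

**Lemma 2.9.** *Let $x\notin S$.*

1. *In a DAG $D$ of $M$, the vertex $x$ has no descendant in $S$ if and only if $K_x(S)$ consists of parents of $x$.*
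2. *Some order of $M$ puts $S$ before $x$ if and only if $K_x(S)$ is a clique avoiding $x$.*

*Proof.* Let $C=C(x)$. A vertex that points into a component points to all of it, so each gate of $a$ is an ancestor of $a$ in $D$. Conversely, a directed path from $x$ to $a$ cannot return to $C$ after leaving it, and its last vertex in $C$ is a gate. Thus $x$ is an ancestor of $a$ exactly when it is an ancestor of a gate of $a$ within $D[C]$.

A shortest directed path is induced. An induced path of $D[C]$ whose first edge points forward is directed, since $D[C]$ has no v-structure. So $x$ is an ancestor of $r\in C\setminus\{x\}$ exactly when it has a child in $K_x(r)$. If $x$ is itself a gate, both conditions in item 1 fail. This proves item 1.

The parents of $x$ in $C$ form a clique. Conversely, if $K_x(S)$ is a clique avoiding $x$, choose an AMO that starts with $K_x(S)$ and then $x$. This proves item 2. ∎

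Call $a\ne x$ *$x$-free* if $(x;a,a)\notin\sigma$. A triple $(x;a,b)\in\sigma$ is *proper* if both leaves are $x$-free. Lemma 2.9 gives the following facts, which we use throughout.

**Corollary 2.10.**

1. *$(x;a,b)\notin\sigma$ if and only if $K_x(a)\cup K_x(b)$ is a clique avoiding $x$.*
2. *If $(x;a,b)\in\sigma$ and $a\le_x a'$ with $a'\ne x$, then $(x;a',b)\in\sigma$.*
3. *Every other vertex of $C(x)$ is $x$-free.*
4. *If $(x;a,b)$ is proper, then $a\ne b$ and $C(x)\preceq C(a)$.*

**Lemma 2.11.** *A linear order of $X$ extends to an order of $M$ if and only if it satisfies $\sigma(M,X)$.*

*Proof.* Necessity is the definition. Suppose $x_1,\dots,x_k$ satisfies $\sigma(M,X)$. Being a clique is a condition on pairs, so $K_{x_i}(\{x_1,\dots,x_{i-1}\})$ is a clique avoiding $x_i$. Hence some order $\rho_i$ of $M$ puts $x_1,\dots,x_{i-1}$ before $x_i$.

Start with $\rho_k$. For $i=k-1,\dots,1$, rearrange the segment preceding $x_{i+1}$ according to $\rho_i$. By Lemma 2.7, this gives the required order. ∎

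## 3 Gluing MECs

**Problem 1 (Gluing).**

**Input:** An undirected graph $H$, sets $V_1,\dots,V_m\subseteq V_H$, and MECs $M_i$ with skeletons $H[V_i]$.

**Output:** An MEC with skeleton $H$ whose projection on each $V_i$ is $M_i$, if one exists.

Let $I_i=V_i\cap\bigcup_{j\ne i}V_j$ and $I=\bigcup_iI_i$.

**Theorem 3.1.** *The $M_i$ glue if and only if some linear order of $I$ satisfies every $\sigma(M_i,I_i)$.*

*Proof.* An order of a gluing restricts to an order of each $M_i$, which proves necessity.

Conversely, use Lemma 2.11 to extend the given order on $I_i$ to an order of $M_i$. The sets $V_i\setminus I_i$ are disjoint from each other and from $I$, so these orders merge into one order of $V_H$. Orient $H$ by it. The MEC of the resulting DAG has the required projections. ∎

The next theorem shows that every summary that decides gluing must determine the order shadow.

**Theorem 3.2.** *Let $M,M'$ have the same skeleton on $X$. Call an MEC a partner if it also has this skeleton on $X$ and shares no other vertex with $M$ or $M'$. Then $M$ and $M'$ glue with the same partners, over the union of the two skeletons, if and only if $\sigma(M,X)=\sigma(M',X)$.*

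*Proof.* Sufficiency follows from Theorem 3.1. For necessity, take any linear order $x_1,\dots,x_k$ of $X$ and orient the skeleton on $X$ by it. Add paths $x_i\to w_i\to x_{i+1}$ through new vertices. Then give each $x_i$ and $w_i$ two pendant parents.

Every edge lies in a v-structure, so this DAG is alone in its MEC $L$. The only order that $L$ allows on $X$ is the given one. By Theorem 3.1 and Lemma 2.11, $M$ glues with $L$ exactly when it allows this order. Thus the partners of $M$ determine its orders on $X$, and these determine $\sigma(M,X)$. ∎

## 4 Counting Order Shadows

Let $s(k)$ be the number of order shadows on a fixed set of $k$ terminals, over all MECs containing them. Let $s(k,\delta)$ count those that arise from MECs of maximum degree at most $\delta$.

**Theorem 4.1.** *We have*

$$
\log_2s(k)=\Big(\frac1{27}+o(1)\Big)k^3.
$$

*Moreover, $\log_2s(k,\delta)=\Theta(k^2\min(k,\delta))$, uniformly for $k\ge3$ and $\delta\ge4$.*

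For distinct vertices $x,y,w$, write $y\lhd_x w$ in either of two cases:

- $C(x)\prec C(y)\preceq C(w)$;
- $C(x)=C(y)$, the vertices $x,y$ are nonadjacent, and $w$ has a gate in $W_x(y)$.

In both cases $y\le_x w$, by Definition 2.8.

**Definition 4.2 (Reduced set).** A set $F\subseteq\sigma(M,X)$ of proper triples is *reduced* if it has the following properties.

- **(F1)** No root is joined to one of its leaves by an undirected edge.
- **(F2)** $F$ contains no three triples $(x;a,b)$, $(x;b,c)$, $(x;a,c)$.
- **(F3)** If $(x;a,b),(x;a',b)\in F$ with $a\ne a'$, then $K_x(a)\ne K_x(a')$ and $a\lhd_x a'$ fails.

The theorem rests on four lemmas, which are proved in the subsections below.

**Lemma 4.3.** *For $1\le d\le\lfloor k/3\rfloor$, we have $\log_2s(k,\max(2d,4))\ge\lfloor k/3\rfloor^2d$. This holds even with pairwise nonadjacent terminals.*

**Lemma 4.4.** *We have $\log_2s(k,\delta)=O(k^2\delta+k\delta^2)$.*

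**Lemma 4.5.** *Every order shadow on $k$ terminals can be recovered from $O(k^{5/2}\log k)$ bits and the 3-uniform hypergraph underlying some reduced set.*

**Lemma 4.6.** *A reduced set on $k$ terminals has at most $(1/27+o(1))k^3$ triples, uniformly in $M$.*

*Proof of Theorem 4.1.* The hypergraphs underlying reduced sets form a class closed under isomorphism and subgraphs. By Lemma 4.6 and Theorem 2.5, there are at most $2^{(1/27+o(1))k^3}$ of them on $k$ terminals. Lemma 4.5 then gives the upper bound on $s(k)$. Lemma 4.3 with $d=\lfloor k/3\rfloor$ gives the lower bound.

For $s(k,\delta)$, the lower bound is Lemma 4.3 with $d=\min(\lfloor\delta/2\rfloor,\lfloor k/3\rfloor)$. The upper bound is Lemma 4.4 when $\delta\le k$, and the trivial bound $2^{k^3}$ otherwise. ∎

### 4.1 Lower bound and bounded degree

*Proof of Lemma 4.3.* Let $m=\lfloor k/3\rfloor$. Use terminals $x_1,\dots,x_m$, $a_1,\dots,a_m$ and $b_1,\dots,b_d$, and leave the others isolated. Fix any $R\subseteq[m]\times[m]\times[d]$.

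For each $i$, form a chordal block as follows. It has a clique $\{x_i,z_{i1},\dots,z_{id}\}$ and pairwise nonadjacent vertices $p_{i1},\dots,p_{id}$. The vertex $p_{il}$ is adjacent to the whole clique except $z_{il}$.

We require a directed path from $p_{il}$ to $b_l$ for all $i,l$, and one from $z_{il}$ to $a_j$ for each $(i,j,l)\in R$. Attach a binary out-tree of new vertices to each starting vertex by one edge. Likewise attach a binary in-tree to each target. Realize each required path by one edge between its own pair of tree leaves. Finally, give a pendant parent to every vertex outside the blocks that has an incoming edge.

The maximum degree is at most $\max(2d,4)$. By Observation 2.3, the blocks are components of the resulting MEC. We have

$$
K_{x_i}(b_l)=\{p_{il}\},\qquad K_{x_i}(a_j)=\{z_{il}:(i,j,l)\in R\}.
$$

Hence $(x_i;a_j,b_l)\in\sigma$ exactly when $(i,j,l)\in R$. Different sets $R$ therefore give different order shadows. ∎

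*Proof of Lemma 4.4.* For each terminal $x$, record the graph on its at most $\delta$ neighbors in $C(x)$. For each other terminal $a$, record whether it is $x$-free, and if so record the subset $K_x(a)$ of these neighbors. Corollary 2.10(1) recovers the order shadow. ∎

### 4.2 Encoding an order shadow

For each terminal $b$, fix an order $\pi_b$ of $M$ in which $b$ occurs as early as possible.

**Observation 4.7.** *If $b$ is $x$-free, then $b$ precedes $x$ in $\pi_b$. Three terminals carry at most one proper triple. When they carry one, its root is determined by the orders $\pi_b$ restricted to $X$.*

*Proof.* Suppose $x$ precedes $b$ in $\pi_b$, while another order $\rho$ puts $b$ before $x$. Rearranging the initial segment ending at $b$ according to $\rho$ moves $b$ earlier, a contradiction.

So if $(x;a,b)$ is proper, then $x$ precedes $a$ in $\pi_b$, and $x$ precedes $b$ in $\pi_a$. At most one of the three vertices can have this property. ∎

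The next three claims describe parts of the structure cheaply.

**Claim 4.8.** *Fix distinct terminals $y,b$. Let $Z$ be the set of terminals $x$ such that $x-y$ is an undirected edge and $b$ is $x$-free. Then $\{x\in Z:(x;y,b)\in\sigma\}$ is an initial segment of $Z$ in $\pi_b$.*

*Proof.* Let $x,x'\in Z$, where $(x;y,b)\in\sigma$ and $x'$ precedes $x$ in $\pi_b$. In this order $b$ precedes $x$, so $x$ precedes $y$. Thus $x$ and $x'$ are parents of $y$ within its component, and are adjacent.

By Corollary 2.10(1), some $w\in K_x(b)$ is distinct from and nonadjacent to $y$. By Lemma 2.9(1), $w$ is a parent of $x$ in the DAG of $\pi_b$. So is $x'\ne w$, and hence $w$ and $x'$ are adjacent.

Suppose some order puts $y$ and $b$ before $x'$. Its segment before $x'$ contains $x$, because $(x;y,b)\in\sigma$. Rearrange this segment according to $\pi_b$. Now $b$ precedes $x$, so $w$ precedes $x$ by Lemma 2.9(1). We obtain a v-structure $w\to x'\leftarrow y$ inside a component, which is impossible. Therefore $(x';y,b)\in\sigma$. ∎

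**Claim 4.9.** *The relations $\lhd_x$ on $X$, for all $x\in X$ together, can be described with $O(k^{5/2}\log k)$ bits.*

*Proof.* The first case in the definition of $\lhd$ needs only $\preceq$ on the terminals. For the second case, let $\mathcal W$ be the family of sets $W_x(y)$ with $x,y\in X$, ordered by inclusion.

Suppose $W=W_x(y)$ and $W'=W_{x'}(y)$ are incomparable. Both are connected and contain $y$, so $W$ meets $N(W')$ and $W'$ meets $N(W)$. Since $N(W')\subseteq N(x')$, the first fact gives $x'\in W\cup N(W)$. If $x'$ lay in the clique $N(W)$, the second fact would put a vertex of $W'$ in $N[x']$, which is impossible. Thus $x'\in W$, that is, $W=W_x(x')$.

Now take an antichain in $\mathcal W$, and represent each member by a single pair $(x,y)$. Four distinct pairs $(x,y),(x',y),(x,y'),(x',y')$ cannot all be representatives, since that would give

$$
W_x(y)=W_x(x')=W_x(y').
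$$

The representatives therefore form a bipartite graph without 4-cycles, which has $O(k^{3/2})$ edges by the Kővári–Sós–Turán bound. By Dilworth's theorem, $\mathcal W$ splits into $O(k^{3/2})$ chains.

For each $(x,y)$, record the chain and position of $W_x(y)$, if it is defined. For each terminal $w$ and each chain, record the smallest member that contains a gate of $w$, if any. ∎

**Claim 4.10.** *For each terminal $x$, the $x$-free terminals have a partition $A_x\cup B_x$ with the following property. The partition, and all triples $(x;a,b)\in\sigma$ with both leaves in one part, can be described with $O(k^{3/2}\log k)$ bits.*

*Proof.* Join two $x$-free terminals $a,b$ if $(x;a,b)\notin\sigma$. Assign to $a$ the subtree of maximal cliques of $C(x)$ that contain $K_x(a)$. By Corollary 2.10(1), our graph is the intersection graph of these subtrees, so it is chordal.

Repeatedly remove a clique with at least $\sqrt k$ vertices. Let $A_x$ be the union of the removed cliques, of which there are at most $\sqrt k$. The remainder $B_x$ spans at most $k^{3/2}$ edges, and we list them.

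Between two removed cliques the neighborhoods are nested, since there is no induced 4-cycle. The edges between them are thus determined by the degrees. It suffices to record, for each vertex of $A_x$, its own clique and its number of neighbors in every other one. ∎

*Proof of Lemma 4.5.* Record the following, using $O(k^{5/2}\log k)$ bits in total:

- the undirected edges among the terminals;
- for each terminal $x$, the $x$-free terminals and their partition by the value of $K_x$;
- the orders $\pi_b$ on $X$ and the lengths of the segments in Claim 4.8;
- the descriptions from Claims 4.9 and 4.10.

A triple with a leaf that is not $x$-free always belongs to $\sigma$. So the only undecided triples are those $(x;a,b)$ with $a\in A_x$ and $b\in B_x$ in which neither leaf is joined to $x$ by an undirected edge. Let $P$ be the set of these triples that belong to $\sigma$. It satisfies (F1) and (F2).

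Starting from $P$, delete a triple $(x;a',b)$ whenever another remaining triple $(x;a,b)$ has $K_x(a)=K_x(a')$ or $a\lhd_x a'$. Continue until no deletion is possible. The resulting set $F$ is reduced.

Observation 4.7 recovers $F$ from its underlying hypergraph. Now close $F$, within the undecided triples, under the replacement of $a$ by $a'$ just described. This restores every deleted triple. By Corollary 2.10(2), it adds nothing outside $P$. ∎

### 4.3 Size of a reduced set

We first compare critical sets at two different roots.

**Claim 4.11.** *Let $x,y$ be distinct nonadjacent vertices of one component $C$, and let $w$ be a third vertex of $M$.*

1. *Either $y\lhd_x w$ or $w\le_y x$.*
2. *If $(x;y,w)\in\sigma$, then $x\le_y w$.*
3. *If $w\in C$, then $w\le_x y$ or $w\le_y x$.*

*Proof.* Put $W=W_x(y)$ and take $r\in C\setminus W$. An induced $y$–$r$ path in $M[C]$ first leaves $W$ at a neighbor of $x$. Cutting it there and appending $x$ gives an induced $y$–$x$ path with the same second vertex. Hence

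$$
K_y(r)\subseteq K_y(x)\qquad\text{for all } r\in C\setminus W. \tag{1}
$$

If $w$ has no gate in $W$, then (1) gives $w\le_y x$. This proves item 1.

With $x$ and $y$ exchanged, item 1 gives $x\le_y w$ or $w\le_x y$. Under the hypothesis of item 2, the latter would imply $(x;y,y)\in\sigma$, contrary to Corollary 2.10(3).

For item 3, either $w\in W$ and $K_x(w)=K_x(y)$, or (1) applies. ∎

**Claim 4.12.** *Suppose that:*

- *$(y;a,b)$ is proper for all $y\in Y$ and $a\in A$, where $b$ is fixed;*
- *no two vertices of $Y$ are joined by an undirected edge;*
- *for each $y\in Y$, the function $K_y$ is not constant on $A$.*

*Then for every $a\in A$ and every vertex $x\notin Y$, at most one $y\in Y\cap C(x)$ satisfies $a\le_y x$.*

*Proof.* We first show that $y'\le_y b$ for all distinct $y,y'\in Y\cap C(x)$. Otherwise Claim 4.11(1) gives $b\le_{y'}y$, and so $(y';a',y)\in\sigma$ for every $a'\in A$. Claim 4.11(2) then gives $y'\le_y a'$. Also $y\not\le_{y'}a'$, because $a'$ is $y'$-free, so Claim 4.11(1) gives $a'\le_y y'$. Thus $K_y(a')=K_y(y')$ for all $a'\in A$, a contradiction.

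Now suppose that distinct $y,y'\in Y\cap C(x)$ satisfy $a\le_y x$ and $a\le_{y'}x$. By Claim 4.11(3) and symmetry, we may assume $x\le_y y'$. Then

$$
a\le_y x\le_y y'\le_y b.
$$

This gives $(y;b,b)\in\sigma$, although $(y;a,b)$ is proper. ∎

*Proof of Lemma 4.6.* Suppose that for some $\varepsilon>0$ and arbitrarily large $k$ there is a reduced set $F$ with at least $(1/27+\varepsilon)k^3$ triples. By Observation 4.7, its triples occupy at least a $2/9+6\varepsilon$ fraction of all 3-sets.

**Step 1: Finding a pattern that covers all pairs.** Fix $m$ with $(2/9+3\varepsilon)\binom m3>m^3/27$, and fix $t>2m^3$. By averaging, at least a $3\varepsilon$ fraction of the $m$-sets contain more than $m^3/27$ triples of $F$.

There are boundedly many patterns of rooted triples on $[m]$. By the pigeonhole principle and Theorem 2.4, there are disjoint sets $V_1,\dots,V_m$ of size $t$ whose transversals all induce the same pattern, with more than $m^3/27$ triples.

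Over nonnegative weights on $[m]$ with sum one, maximize $\sum w_iw_jw_l$, where the sum runs over the triples of the pattern. Uniform weights show that the maximum exceeds $1/27$. Choose a maximizer with smallest support $Q$.

Three vertices carry at most one triple and give a value of at most $1/27$, so $|Q|\ge4$. Every pair in $Q$ lies in a triple within $Q$. Otherwise the sum would be linear under moving weight between the two vertices, and the support could be made smaller.

Write $i\leadsto j$ if some triple within $Q$ has root $i$ and leaf $j$.

**Step 2: Choosing representatives.** We choose $v_i\in V_i$ for $i\in Q$ so that

$$
i\leadsto j\leadsto l\quad\Longrightarrow\quad C(v_j)\prec C(v_l)\ \text{ and }\ v_j\lhd_{v_i}v_l. \tag{2}
$$

Consider $i\leadsto j\leadsto l$, where $i=l$ is allowed for now. Suppose $y,y'\in V_j$ were joined by an undirected edge, and take $x\in V_i$. If they lie outside $C(x)$, they have the same gates there. If they lie in $C(x)$, then (F1) gives $W_x(y)=W_x(y')$. In both cases $K_x(y)=K_x(y')$, contrary to (F3).

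So Claim 4.12 applies with $Y=V_j$, $A=V_l$, and $b$ from the third class of a triple witnessing $j\leadsto l$. Its last hypothesis holds by (F3). Apply it with $a=v_l$, once with $x=v_l$ and once with $x=v_i$. For given $v_i$ and $v_l$, it shows that:

- at most one $y\in V_j$ lies in $C(v_l)$;
- at most one $y\in V_j\cap C(v_i)$ satisfies $v_l\le_y v_i$.

Choose the representatives independently and uniformly. The probability that $v_j$ is one of these exceptions is at most $2/t$. Since $t>2m^3$, some choice avoids the exceptions for all $i,j,l$.

For this choice, Corollary 2.10(4) gives $C(v_i)\preceq C(v_j)\prec C(v_l)$, so $i\ne l$. If the first inequality is strict, then $v_j\lhd_{v_i}v_l$ by definition. Otherwise it follows from (F1) and Claim 4.11(1). This proves (2), which also shows that $\leadsto$ is acyclic.

**Step 3: Excluding the pattern.** Identify $i$ with $v_i$, and let $x$ be a source of $Q$ under $\leadsto$. Every other vertex shares a triple with $x$, and the root of that triple must be $x$. So every $a\in Q-x$ is $x$-free and satisfies $x\leadsto a$. By (2),

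$$
y\leadsto a\text{ in }Q-x\quad\Longrightarrow\quad y\lhd_x a\quad\Longrightarrow\quad y\le_x a. \tag{3}
$$

Within $Q$, a source of $Q-x$ can be a leaf only for the root $x$. Hence any two sources of $Q-x$ are the leaves of a triple with root $x$. By (F2), there are at most two such sources.

If there is only one, say $y$, then (3) and transitivity give $y\le_x a$ for every $a\in Q-x$. Some triple $(x;y,a)$ lies within $Q$, and it yields $(x;a,a)\in\sigma$, a contradiction.

So there are two sources $y,z$, and $(x;y,z)\in F$. Since $|Q|\ge4$, we can take a source $a$ of $Q-\{x,y,z\}$. It is not a source of $Q-x$, so we may assume $y\leadsto a$. A triple within $Q$ containing $a$ and $z$ has root $z$ or $x$.

- If the root is $z$, then (3) gives $y\le_x a$ and $z\le_x a$. Thus $(x;a,a)\in\sigma$, a contradiction.
- If the root is $x$, then $F$ contains $(x;y,z)$ and $(x;a,z)$ with $y\lhd_x a$, contrary to (F3).

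This completes the proof of Lemma 4.6. ∎

## 5 Algorithm for shrinking an MEC

**Theorem 5.1.** *For every MEC $M$ with a set $X$ of $k$ terminals, there is an MEC $M'$ with $O(k^2)$ vertices such that $M'[X]=M[X]$ and $\sigma(M',X)=\sigma(M,X)$. For each $k\ge3$, some order shadow on $k$ terminals belongs to no MEC with fewer than $\lfloor k/3\rfloor^2$ vertices.*

### 5.1 Shrinking one component

Fix a component $C$ with $X_C=X\cap C\ne\varnothing$. Let $G=M[C]$, with tree $T$ and subtrees $T_v$ as in Proposition 2.2(3).

Call a subtree $S$ *admissible* if, for every node $t\notin S$, some connected set of vertices of $G$ has subtrees that cover $S$ and avoid $t$. The tree $T$ and all $T_v$ are admissible. If two admissible subtrees meet, their union and their intersection are admissible.

Let $G^*$ be the intersection graph obtained from $G$ by adding one new vertex for each admissible subtree. We identify the new vertex with its subtree. The graph $G^*$ is chordal.

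Fix $x\in X_C$ and a connected induced subgraph of $G^*$ containing $x$. A node $t\in T_x$ *blocks* a vertex $r\ne x$ if every $x$–$r$ path has a vertex other than $x$ whose subtree contains $t$. No node blocks $x$. Let $\Omega_x(R)$ be the set of nodes of $T_x$ that block all of $R$.

On an induced path from $x$, the second vertex is the only later one whose subtree meets $T_x$. Therefore

$$
\Omega_x(R)=T_x\cap\bigcap_{v\in K_x(R)}T_v\qquad\text{for } x\notin R, \tag{4}
$$

with critical sets taken in the same graph. By the Helly property, $K_x(R)$ is a clique avoiding $x$ exactly when $\Omega_x(R)\ne\varnothing$. In particular, computing in $G$,

$$
(x;a,b)\in\sigma\iff\Omega_x(R_C(a))\cap\Omega_x(R_C(b))=\varnothing. \tag{5}
$$

Whether $t$ blocks $r$ is the same in $G^*$ as in the subgraph $G+r$ induced by $C\cup\{r\}$. Indeed, a new interior vertex of a path that avoids $t$ can be replaced by its connected cover from the definition of admissibility. From now on, $\Omega_x$ refers to $G^*$.

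**Lemma 5.2.** *There are sets $R'_C(w)\subseteq V_{G^*}$ for $w\in X$, each of size at most $|X_C|$, with the following properties.*

1. *$R'_C(w)=R_C(w)$ if $w\in C$ or $R_C(w)=\varnothing$.*
2. *$\Omega_x(R'_C(w))=\Omega_x(R_C(w))$ for every $x\in X_C\setminus\{w\}$.*
3. *If $R_C(w)\ne\varnothing$, the set in item 2 equals $\Omega_x(r_{x,w})$ for a single vertex $r_{x,w}\in R'_C(w)$.*

*Proof.* Only the case $w\notin C$ with $R_C(w)\ne\varnothing$ needs an argument. Let $H$ be the set of vertices of $C$ that are ancestors of $w$ in every DAG of $M$. It contains $R_C(w)$.

For $x\in X_C\cap H$, put $r_{x,w}=x$. For $x\in X_C\setminus H$, let $A\subseteq H$ be the neighborhood of the connected component of $G-H$ containing $x$. The set $A$ is nonempty because $G$ is connected.

It is also a clique. Otherwise two of its vertices are joined by an induced path with an interior vertex $v\notin H$. By Corollary 2.10(1), $v$ is an ancestor of one of the two ends in every DAG, which puts $v$ in $H$.

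Let $r_{x,w}$ be the new vertex $\bigcap_{v\in A}T_v$. Put $R'_C(w)=\{r_{x,w}:x\in X_C\}$.

From any root outside $A$, a node $t$ blocks $\bigcap_{v\in A}T_v$ exactly when it blocks all of $A$. To see this, note that a path avoiding $t$ to some $v\in A$ extends to the intersection vertex. Conversely, a path avoiding $t$ to the intersection vertex extends to a $v\in A$ with $t\notin T_v$.

Now fix $x\in X_C$. If $x\in H$, all the sets in items 2 and 3 are empty. Suppose $x\notin H$. Its clique $A$ meets every path in $G$ from $x$ to a gate of $w$. Thus

$$
\Omega_x(R'_C(w))\subseteq\Omega_x(r_{x,w})=\Omega_x(A)\subseteq\Omega_x(R_C(w)).
$$

For the reverse inclusion, take $t\in\Omega_x(R_C(w))$. Choose a DAG in which the parents of $x$ in $C$ are exactly the other vertices of the maximal clique $t$. By (4) and Lemma 2.9(1), $x$ is not an ancestor of $w$. Hence it is not an ancestor of any vertex of $H$. The same two statements now show that $t$ blocks $H$. It therefore blocks every member of $R'_C(w)$. ∎

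**Lemma 5.3.** *There is a connected induced subgraph $G'_C$ of $G^*$ with $O(k|X_C|)$ vertices that contains $X_C$ and all $R'_C(w)$, and in which each $\Omega_x(R'_C(w))$ is the same as in $G^*$.*

*Proof.* Keep $X_C$, the sets $R'_C(w)$, and the universal vertex $T$. Deleting vertices can only enlarge $\Omega_x$. By Lemma 5.2(3), it suffices to prevent each $\Omega_x(r)$ with $r=r_{x,w}$ from growing. This is automatic if $r$ equals $x$ or is adjacent to it.

Otherwise compute $W=W_x(r)$ and $N(W)$ in $G+r$, and put

$$
U=\bigcup_{v\in W}T_v,\qquad z=\bigcap_{v\in N(W)}T_v.
$$

Both are admissible subtrees, and $U$ is disjoint from $T_x$. By the Helly property, $z$ meets both $T_x$ and $U$. By (4), $\Omega_x(r)=T_x\cap z$. Keep the vertex $z$, and choose a path of $T$ inside $U$ from a node of $z$ to a node of $T_r$.

There are at most $k|X_C|$ such paths. Mark their end nodes and the branch nodes of the subtree spanned by these ends. The marks divide the paths into $O(k|X_C|)$ distinct segments, each including its two ends. For every segment, keep the intersection of the sets $U$ over all chosen paths that contain it.

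Consider one pair $(x,w)$ and a node $t\in T_x\setminus z$. The vertex $z$ and the vertices kept for the segments of its path connect $x$ to $r$. The subtrees of these segment vertices lie in $U$, as does $T_r$, so they avoid $t$. Hence $t$ does not block $r$ in the kept graph. ∎

### 5.2 Assembling the components

*Proof of Theorem 5.1.* Take the graphs $G'_C$ as blocks, one for each component meeting $X$. For each such $C$, add:

- new vertices $g_C$ and $h_C$ that point to all of $G'_C$, and two pendant parents of $h_C$;
- edges to $h_C$ from all of $R'_B(w)$, for each $w\in X_C$ and each other component $B$ meeting $X$;
- edges from $u$ to all of $G'_C$, for each terminal $u$ that points into $C$ in $M$.

All connections between different components go upward in $\prec$, and every added edge lies in a v-structure. Observation 2.3 gives an MEC $M'$ in which the $G'_C$ are components. It has $O(k^2)$ vertices, and $M'[X]=M[X]$.

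Let $x\in X_B$ and $a\in X\setminus B$. The gates of $a$ in $G'_B$ include $R'_B(a)$. Any further gate is either a terminal in $R_B(a)$, or lies in some $R'_B(w)$ with $B\prec C(w)\preceq C(a)$. In the latter case $R_B(w)\subseteq R_B(a)$. By Lemma 5.2(2), every further gate is therefore blocked by all nodes of $\Omega_x(R_B(a))$.

By Lemma 5.3, the nodes that block all gates of $a$ in $G'_B$ are thus exactly $\Omega_x(R_B(a))$. The same holds for $a\in X_B\setminus\{x\}$, whose only gate is $a$. The criterion (5) applies to $M'$ as well, so the order shadows agree.

For the lower bound, let $m=\lfloor k/3\rfloor$ and use terminals $u_i,x_i,b_i$ for $i\in[m]$. For each $i$, take as a block a star with center $x_i$ and leaves $p_{i1},\dots,p_{im}$. Let $u_i$ and one new vertex point to the whole star. Add all edges $p_{ij}\to b_j$ and a pendant parent of each $b_j$. In the resulting MEC:

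- $(u_i;x_l,x_l)\in\sigma$ exactly when $i=l$;
- $(x_i;b_j,b_l)\in\sigma$ exactly when $j\ne l$.

Consider any MEC with this order shadow. By Corollary 2.10(3), $u_i\notin C(x_i)$. If $C(x_i)=C(x_l)$, then $x_i$ and $x_l$ have the same gates in $C(u_i)$, so the first property gives $i=l$.

By the second property, the $m$ sets $K_{x_i}(b_j)$ are cliques, and no two of them lie in a common maximal clique. Proposition 2.2(4) gives $|C(x_i)|\ge m$. The MEC therefore has at least $m^2$ vertices. ∎

## 6 Time Complexity

**Theorem 6.1.** *Computing an order shadow, solving Problem 1, and constructing the MEC of Theorem 5.1 all take polynomial time.*

*Proof.* Gates and critical sets are found by graph search. Corollary 2.10(1) then gives the order shadow.

For Problem 1, start with $U=I$. Repeatedly remove from $U$ a vertex $x$ for which no triple $(x;a,b)\in\bigcup_i\sigma(M_i,I_i)$ has $a,b\in U$. If $U$ becomes empty, the reverse removal order satisfies all triples. If the process stops earlier, then in every linear order the last vertex of $U$ violates a triple. The proofs of Lemma 2.11 and Theorem 3.1 turn a satisfying order into a gluing, with lexicographic breadth-first search supplying the AMOs.

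The construction in Section 5 never builds $G^*$. It uses a clique tree, searches in the graphs $G+r$, and polynomially many unions and intersections of subtrees. ∎

## 7 Conclusion and Open Problems

For gluing, an MEC is described at a boundary of $k$ vertices exactly by its order shadow. This takes $(1+o(1))(k/3)^3$ bits, or an MEC with $\Theta(k^2)$ vertices, and neither bound depends on the degree.

Three questions remain open. The first is whether order shadows can be recognized among all sets of triples in polynomial time; Theorems 5.1 and 6.1 place this problem in NP. The second is the true order of the error term in Theorem 4.1. The third is the leading constant of $\log_2s(k,\delta)$ for fixed $\delta$.
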